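# Sharp Worst-Case Bounds on Random Restarts in Greedy Search for Bow-free Acyclic Path Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nowzohour, Maathuis, Evans and Bühlmann learn Gaussian bow-free acyclic path diagrams (BAPs) by hill climbing on a penalized likelihood, restarted from uniformly random graphs. Assuming exact likelihood maximization, we determine the worst-case number of restarts to first order in the exponent. With $d$ nodes and $N=\binom d2$ it is $3^{(1+o(1))N}$, the same as for guessing graphs blindly. The best data-independent starting distribution needs $2^{(1+o(1))N}$ restarts, and random complete BAPs attain this. The lower bounds use dense graphs with weak effects, and hold on open parameter sets at every sample size above a polynomial in $d$. The upper bounds hold in large samples for almost all parameters. If the search ignores gains below a fixed tolerance, a directed graph of in-degree two, with effects scaled to the sample size, already needs $d!\,2^{-O(d)}$ uniform restarts.

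## 1 Introduction

A linear causal model with hidden confounders can be drawn as a mixed graph. Directed edges stand for direct effects and bidirected edges for correlated errors. The graph is a BAP if it has no directed cycle and no pair of nodes carries two edges. Nowzohour et al. (2017) introduced structure learning for this class. Their search repeatedly makes the single-edge modification that most improves a penalized likelihood. To deal with local optima, it is rerun from BAPs drawn uniformly at random.

We ask how many reruns are needed, and how much could be saved by drawing them differently. There are $3^{(1+o(1))N}$ BAPs, so with that many restarts one expects to draw the true graph itself. We show that in the worst case the climbing does not improve this exponent.

### Example of a Hidden Orientation

Take five nodes with $i\to j\to h\to b$, leave $a$ and $b$ nonadjacent, and join every other pair by a bidirected edge. The correlations satisfy
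$$\sigma_{ab}=\sigma_{ah}\,\frac{\sigma_{hb}-\lambda\sigma_{jb}}{1-\lambda\sigma_{hj}},\qquad \lambda=\frac{\sigma_{hj}-\sigma_{hi}\sigma_{ij}}{1-\sigma_{ij}^2}.$$
With $i\leftrightarrow j$ in place of $i\to j$, the first equation holds with $\lambda=\sigma_{hj}$. So the missing edge $ab$ tests the type of an edge that touches neither $a$ nor $b$.

With $O(\log d)$ nodes in the role of $h$, one missing edge can test almost all edges at once. A search that has many types wrong cannot pass the test in one step. It can, however, remove the test by adding $ab$, and after that the score no longer depends on the types.

### Challenges

Constructing local optima is not enough. We must follow the search from almost every start, through misspecified models whose likelihood maxima have no closed form. The search also uses the data to choose the type of each edge it adds, and the sharp exponent requires almost all of these choices to be wrong. Finally, an exponential number of false models must stay separated from the truth at polynomial sample size.

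### Contributions

We construct models on which the search returns a complete graph from all but $2^{o(d^2)}$ starts, although exhaustive search on the same data gets all but $o(d^2)$ pairs right. This gives the base 3 for uniform restarts. The same family gives the base 2 for every data-independent starting distribution. Both bounds persist if one step may alter $o(d)$ pairs, and neither uses a complexity assumption.

We prove matching upper bounds. In particular, uniform restarts are worse than random complete starts by a factor $(3/2)^{(1+o(1))N}$ in the worst case. For a sparse example and a positive stopping tolerance, we determine the number of restarts up to a factor $2^{O(d)}$.

### Related Work

For directed acyclic graphs (DAGs), greedy search over equivalence classes is consistent (Chickering, 2002), while large-sample learning is NP-hard in general (Chickering et al., 2004). Knowing a causal order reduces DAG learning to deleting edges, which underlies the method of Raskutti and Uhler (2018). Our upper bound adapts that observation. Kuipers and Moffa (2015) give the initialization of hill climbing as a reason to sample graphs uniformly.

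For BAPs, Brito and Pearl (2002) proved identifiability almost everywhere, and Drton et al. (2009) gave a fitting algorithm. Van Ommen (2024) gave an efficient randomized test of algebraic equivalence, a notion due to van Ommen and Mooij (2017). Nowzohour et al. evaluate their search empirically. We know of no published analysis of the number of restarts it needs.

We work near the identity matrix. Uniqueness of the parameters there appears in Drton et al. (2011) and in Nowzohour et al., who use it to pass to induced subgraphs. Van Ommen and Drton (2022) study the constraints at this point. Our Lemma 1 is a quantitative form of these facts. The idea that model selection is governed by the order to which models agree near independence is due to Evans (2020).

### Outline of this Paper

Section 2 defines the score and expands it near independence. Section 3 gives the constructions and the bounds, and Section 4 discusses their scope. The proofs are in the Appendix.

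## 2 Model and Estimation

### 2.1 Graph Terminology

We write $ij$ for an unordered pair of distinct nodes and $|H|$ for the number of edges of a BAP $H$. A nonadjacent pair is a *gap*, and $H$ is *complete* if it has no gaps. A common neighbor $v$ of a gap $ij$ is a *non-collider* if $v\to i$ or $v\to j$, and a *collider* otherwise. We say that $H$ *contains* $G$ if every edge of $G$ occurs in $H$ with the same type and direction.

The number $b_d$ of BAPs on $d$ nodes satisfies
$$d!\,3^{N-d+1}\le b_d\le d!\,3^N. \tag{1}$$
Indeed, a topological order leaves three options per pair, and the order is unique if consecutive nodes are joined by directed edges.

### 2.2 The Model

The model $\mathcal S_H$ consists of the covariance matrices
$$(I-B)^{-1}\Omega(I-B)^{-T}.$$
Here $B_{ij}=0$ unless $j\to i$, and $\Omega$ is positive definite with $\Omega_{ij}=0$ for $i\ne j$ unless $i\leftrightarrow j$. The model is invariant under rescaling of the variables. Two BAPs are *algebraically equivalent* if their models have the same Zariski closure.

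### 2.3 Penalized Maximum Likelihood

Let $R$ be the sample correlation matrix of $n$ independent Gaussian observations. Put
$$D(H)=\inf_{\Sigma'\in\mathcal S_H}\mathrm{KL}(R\,\|\,\Sigma'),\qquad L(H)=D(H)+\tau|H|,\qquad \tau=\frac{\log n}{n},$$
where KL is the divergence between centered Gaussian laws. By scale invariance, the score of Nowzohour et al. equals $-L(H)$ plus a term that does not depend on $H$.

Let $\Sigma$ be the true correlation matrix. Chi-squared tail bounds and polarization give the standard estimate $P(|R_{ij}-\Sigma_{ij}|>t)\le C'e^{-\kappa' nt^2}$ for $0<t\le1$, with absolute constants. Hence there are absolute $C,\kappa>0$ such that for $n\ge d^C$ the event
$$\max_{i,j}|R_{ij}-\Sigma_{ij}|\le\sqrt\tau/4 \tag{2}$$
has probability at least $1-n^{-\kappa}$. The lower bounds use no other property of the data.

### 2.4 Properties near Independence

Throughout, $\|\cdot\|$ is the Frobenius norm, and constants in $O(\cdot)$ are absolute. Given $H$, split a symmetric matrix as $Y=Y^++Y^0$, where $Y^0$ keeps the entries at the gaps of $H$.

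**Lemma 1.** *There is an absolute $\delta_0>0$ such that every BAP $H$ has a holomorphic map $F_H$, defined on complex symmetric matrices with $\|Y\|\le\delta_0$, with the following properties. It depends only on $Y^+$, its values are supported on the gaps, and its Taylor coefficients are integers. Moreover:*

*(a) For real $Y$, we have $I+Y\in\mathcal S_H$ if and only if $Y^0=F_H(Y)$.*

*(b) On the ball $\|Y\|\le\delta\le\delta_0$, the map has norm $O(\delta^2)$ and Lipschitz constant $O(\delta)$. Its quadratic term at a gap $ij$ is $\sum_vY_{iv}Y_{vj}$, summed over the non-colliders.*

*(c) $F_H(JYJ)=JF_H(Y)J$ for every diagonal sign matrix $J$. If $Y$ is supported on $U\times U$, then so is $F_H(Y)$, and it can be computed in the subgraph induced by $U$.*

Write $X=R-I$, and call $r_H=X^0-F_H(X)$ the *residual* of $H$. Each gap occurs twice in $\|r_H\|^2$.

**Lemma 2.** *Let $\delta=\|X\|$ be smaller than a suitable absolute constant.*

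*(a) $D(H)=(1+O(\delta))\|r_H\|^2/4$.*

*(b) If $H$ and $H'$ have the same gaps, then $D(H)-D(H')=(\|r_H\|^2-\|r_{H'}\|^2)/4+O(\delta^4)$.*

*(c) If $H$ has $g\ge1$ gaps and $g\delta$ is smaller than a suitable absolute constant, then adding some bidirected edge lowers $D$ by at least $D(H)/(2g)$.*

## 3 Greedy Search

Fix a *radius* $\rho\ge1$ and a *tolerance* $\eta\ge0$. From $H$, the search moves to a minimizer of $L$ among the BAPs that differ from $H$ on at most $\rho$ pairs, provided this lowers $L$ by more than $\eta/n$. Otherwise it returns $H$. Ties may be broken in any way. The search of Nowzohour et al. has $\rho=1$ and $\eta=0$.

Given the data, the expected number of independent restarts is the reciprocal of the success probability of one start. We therefore bound this probability.

### 3.1 A Hard Family

Let $d$ be large, $1\le k\le d/4$, $\ell=2\lceil\log_2d\rceil$ and $c=d-\ell-2k$. The nodes are:

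- the *core* nodes $1,\dots,c$;
- the *helpers* $h_1,\dots,h_\ell$;
- two further sets $A$ and $A'$, each of size $k$.

Choose distinct sets $T_1,\dots,T_c\subset\{1,\dots,\ell\}$ of size $\ell/2$ that cover $\{1,\dots,\ell\}$. This is possible since $\binom\ell{\ell/2}\ge d$. Number them so that $\sum_{l\in T_i}2^l$ increases with $i$.

**Definition 1.** For a set $K$ of core pairs, the BAP $G_K$ has the directed edges
$$i\to j\ \ (ij\in K,\ i<j),\qquad i\to h_l\ \ (l\in T_i),\qquad h_l\to b\ \ (b\in A').$$
Its gaps are the $k^2$ pairs $ab$ with $a\in A$ and $b\in A'$. Every other pair is bidirected.

A BAP *has the true core* if it agrees with $G_K$ on all core pairs. For any BAP $H$, let $K(H)$ be the set of core pairs $ij$ with $i<j$ and $i\to j$ in $H$.

### 3.2 Lower Bounds

The main theorem says that a successful start must already encode almost all of $K$.

**Theorem 1.** *There are absolute constants $C,\kappa>0$ with the following property. Fix $\eta\ge0$, let $d$ be sufficiently large, and let $1\le k\le d/4$ and $1\le\rho\le d$. Every $G_K$ has a nonempty open set of parameters under which, for each $n\ge d^C$, the following hold with probability at least $1-n^{-\kappa}$.*

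*(a) All complete BAPs have the same score, and $G_K$ scores higher. Every BAP that scores higher than the complete ones has the true core.*

*(b) From every start $H_0$ with*
$$|K(H_0)\,\triangle\,K|>Cd\big(\rho+k\sqrt{\rho\log d}\,\big),$$
*the search returns a complete BAP, which retains all but $C\rho k^2\log d$ edges of $H_0$.*

Say that a run *escapes* if its output is not complete. By (a), a run that does not escape misses the optimum.

**Corollary 1.** *Suppose that $\rho=o(d)$ and $\rho k^2\log d=o(d^2)$. Take the parameters and data of Theorem 1.*

*(a) If $K$ consists of all core pairs, a uniformly random start escapes with probability at most $3^{-(1-o(1))N}$. With probability tending to one, its output differs from every higher-scoring BAP on at least $(1/3-o(1))N$ pairs.*

*(b) For every starting distribution chosen independently of the data, there is a $K$ for which the escape probability is at most $2^{-(1-o(1))N}$.*

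One may take $k=1$ with any $\rho=o(d)$. One may also take $\rho=1$ and $k=\lfloor d/\log d\rfloor$, in which case the complete output has about $d^2/\log^2d$ superfluous edges.

### 3.3 Upper Bounds

A *random complete BAP* is drawn by ordering the nodes uniformly and making each pair forward-directed or bidirected by an independent fair coin.

**Theorem 2.** *Let $\rho=1$, fix $\eta\ge0$, and let $G$ be a BAP with $m$ edges. For almost every parameter of $G$, with probability tending to one as $n\to\infty$, every start that contains $G$ leads to an output algebraically equivalent to $G$. A uniform start contains $G$ with probability at least $3^{-m}/d!$, and a random complete start does so with probability at least $2^{-m}/d!$.*

Since $m\le N$ and the parameter sets in Theorem 1 are open, both exponents in Corollary 1 are sharp for the single-edge search.

### 3.4 Sparse Graphs

For $m=O(d)$, the dominant factor in Theorem 2 is $d!$. This factor also occurs, at least for positive tolerance. Let $G^*$ be the DAG on $\{1,\dots,d\}$ with edges $i\to i+1$ and $i\to i+3$. Its maximal in-degree is two.

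**Theorem 3.** *Let $\rho=1$, fix $\eta>0$, and let $d$ be sufficiently large. For every $n\ge d^C$ there are parameters of $G^*$, depending on $n$, such that the following holds with probability at least $1-n^{-\kappa}$. The fraction of starts whose output has the adjacencies of $G^*$ lies between $9^{-d}/d!$ and $C^d/d!$, and every other output scores lower than $G^*$. Here $C,\kappa>0$ are absolute constants.*

## 4 Conclusions

In the worst case, greedy BAP search with uniform restarts has the same leading exponent as exhaustive search. Random complete starts lower the base from 3 to 2, and no data-independent distribution lowers it further.

The examples have weak effects, and the exponent $C$ in Theorem 1 is very large. They limit the guarantees one can prove for the method, and do not predict its performance on typical data. We have not treated data-dependent starts, moves that lower the score, or inexact likelihood maximization. We also do not know whether Theorem 3 holds for $\eta=0$.

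## A Appendix

### A.1 Properties near Independence

**Proof of Lemma 1.** We have
$$(I-B)(I+Y)(I-B)^T=I+Y-B-B^T+Q,$$
where $Q=BB^T-BY-YB^T+BYB^T$. Let $\Pi$ keep the entries $(i,j)$ with $j\to i$. For small real $Y$, the matrix $I+Y$ lies in $\mathcal S_H$ exactly when some $B$ satisfies
$$B=\Pi(Y+Q),\qquad Y^0=-Q^0. \tag{3}$$

Fix $Y^+$ and view (3) as a fixed-point equation for $(B,Y^0)$. The norm is submultiplicative, and $Q$ has only terms of degrees two and three. So for a small absolute $\delta_1$ and $\|Y^+\|\le\delta_1$, the right-hand sides define a contraction of $\{\|B\|,\|Y^0\|\le2\delta_1\}$, also over $\mathbb C$. Let $F_H(Y)$ be the second component of its fixed point, and put $\delta_0=\delta_1/4$.

The iterates from zero are integer polynomials in the entries of $Y^+$, and they converge uniformly. Hence the limit is holomorphic with integer Taylor coefficients. It satisfies
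$$B=\Pi Y+O(\|Y^+\|^2),\qquad F_H(Y)=O(\|Y^+\|^2).$$
Cauchy's estimate gives the Lipschitz bound. Substituting $\Pi Y$ for $B$, a common neighbor $v$ of a gap $ij$ contributes
$$Y_{iv}Y_{vj}\big(1_{v\to i}+1_{v\to j}-1_{v\to i}1_{v\to j}\big)$$
to the quadratic term. This proves (b). The properties in (c) hold for every iterate, and hence in the limit.

For (a), it remains to exclude large solutions $B$. For fixed $Y$, the first equation in (3) has a small solution $B^*$, again by contraction. In any solution, row $i$ solves a linear system whose matrix is the block of $(I+Y)(I-B)^T$ indexed by the parents of $i$. This block involves only the rows of $B$ belonging to those parents. By induction along a topological order, these rows agree with $B^*$. The block is then within $O(\delta_1)$ of the identity, so it is invertible and row $i$ agrees with $B^*$ too. ∎

**Proof of Lemma 2.** Since $I\in\mathcal S_H$, the infimum can be restricted to $\Sigma'$ with $\mathrm{KL}(R\|\Sigma')=O(\delta^2)$. The divergence equals $\frac12\sum(\lambda-1-\log\lambda)$ over the eigenvalues of $\Sigma'^{-1}R$. So these matrices have the form $I+Y$ with $\|Y\|=O(\delta)$.

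Put $Z=(I+Y)^{-1}(X-Y)$. Expanding $\mathrm{KL}=\frac12\operatorname{tr}(Z-\log(I+Z))$ gives both
$$\mathrm{KL}=\tfrac14(1+O(\delta))\|X-Y\|^2 \tag{4}$$
and
$$\mathrm{KL}=\tfrac14\|X-Y\|^2+\Psi(X,Y)+O(\delta^4), \tag{5}$$
where $\Psi(X,Y)=-\frac12\operatorname{tr}(Y(X-Y)^2)-\frac16\operatorname{tr}((X-Y)^3)$.

By Lemma 1, $Y=Y^++F_H(Y^+)$ with $Y^+$ free. Writing $u=\|Y^+-X^+\|$, we get
$$\|X-Y\|^2=u^2+\big(\|r_H\|+O(\delta u)\big)^2.$$
This equals $\|r_H\|^2$ at $u=0$ and is always at least $(1-O(\delta^2))\|r_H\|^2$. With (4), this proves (a).

Next, $\Psi(X,Y)=\Psi(X,X^+)+O(\delta^2u+\delta^4)$. So (5) becomes
$$\mathrm{KL}=\tfrac14\|r_H\|^2+\Psi(X,X^+)+\tfrac14u^2+O(\delta^2u+\delta^4).$$
Its infimum is $\frac14\|r_H\|^2+\Psi(X,X^+)+O(\delta^4)$. Since $X^+$ depends on $H$ only through its gaps, (b) follows.

For (c), obtain $H'$ by adding a bidirected edge at a gap $e$ with the largest absolute residual. The matrix $R-r_H$ lies in $\mathcal S_H\subset\mathcal S_{H'}$, so its $H'$-residual is zero. By Lemma 1(b), $r_{H'}$ therefore equals $r_H$ with the entries at $e$ removed, up to an error of norm $O(\delta)\|r_H\|$. Thus $\|r_{H'}\|^2\le(1-1/g+O(\delta))\|r_H\|^2$, and (a) applies. ∎

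### A.2 Rigidity of the Core

Write $G=G_K$. Define a symmetric integer matrix $W$, zero on the diagonal and on the gaps of $G$, by $W_e=w_e\Lambda^{\gamma_e}$. Here $\Lambda=d^{13}$, and $w_e,\gamma_e$ are as follows.

| Class | Pairs $e$ | $w_e$ | $\gamma_e$ |
|---|---|---|---|
| 0 | $ij\in K$, $i<j$ | $d(d-j)+i$ | $0$ |
| 1 | other core pairs | $1$ | $1$ |
| 2 | $ah_l$, $a\in A$ | $2^l$ | $5$ |
| 3 | $ih_l$, $l\in T_i$ | $1$ | $5^2$ |
| 4 | $ih_l$, $l\notin T_i$ | $1$ | $5^3$ |
| 5 | $ib$, $i$ in the core, $b\in A'$ | $1$ | $5^4$ |
| 6 | all other edges | $1$ | $5^5$ |

Let $H$ be a BAP all of whose gaps are gaps of $G$, and let $ab$ be one of them, with $a\in A$ and $b\in A'$. For symmetric $x$ supported on the edges of $G$, put
$$\Delta(x)=F_G(x)_{ab}-F_H\big(x+F_G(x)\big)_{ab}.$$
This is the $H$-residual at $ab$ of a point of $\mathcal S_G$. Its homogeneous parts $\Delta_m$, $m\ge2$, have integer coefficients. Cauchy's estimate gives $|\Delta_m(x)|\le(O(\|x\|))^m$.

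**Lemma 3.** *If $\Delta_2(W)=\Delta_3(W)=\Delta_4(W)=0$, then $H$ has the true core.*

**Proof.** We first separate the classes by a Kronecker substitution. For $m\le4$, regard $\Delta_m(W)$ as an integer polynomial in $\Lambda$. On the circle $|\Lambda|=1$ we have $\|W\|\le4d^3$, so its coefficients are $O(d^{12})$. An integer root $d^{13}$ would divide its lowest nonzero coefficient. For large $d$, the polynomial therefore vanishes identically.

The degree $m$ and the base-5 digits of the exponent of $\Lambda$ determine how many factors of a monomial come from each class. Hence the terms of $\Delta$ with any prescribed multiset of at most four classes sum to zero at $x=w$.

View a monomial as a multigraph. By the sign symmetry in Lemma 1(c), each monomial of $\Delta$ has odd degree exactly at $a$ and $b$, so it contains a path between them. For the multisets used below, this path is the whole monomial. By Lemma 1(c), its coefficient can be computed in the subgraphs induced by its nodes, where $ab$ is the only gap.

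*Degree two.* The classes $\{6,5\}$ give the paths $a,i,b$ through core nodes. In $G$ every such $i$ is a collider. By Lemma 1(b), the vanishing sum counts, up to sign, the core non-colliders of $ab$ in $H$. So no core node is a parent of $a$ or $b$ in $H$.

*A formula for longer paths.* Consider a path $a,h,j,b$ or $a,h,i,j,b$, where $h$ is a helper and $i,j$ are in the core. Set all entries of $Y^+$ off the path to zero, and write $O_m$ for terms of degree at least $m$. In either graph, $h$ is the only possible parent of $a$ or $b$ on the path. As $Y_{hb}=0$, the equation $\Omega_{ab}=0$ reads
$$Y_{ab}=B_{bh}(Y_{ah}-B_{ah}). \tag{6}$$
If $h\to b$, the equation $\Omega_{bh}=0$ gives
$$B_{bh}(1+O_2)=-B_{hj}Y_{jb}-B_{ha}Y_{ab}.$$
Otherwise $B_{bh}=0$. In both cases $B_{bh}=O_2$, so $Y_{ab}=O_3$, and therefore
$$B_{bh}=-1_{h\to b}\,B_{hj}Y_{jb}+O_4. \tag{7}$$

*Degree three.* We have $B_{hj}=1_{j\to h}Y_{hj}+O_2$ and $B_{ah}=1_{h\to a}Y_{ah}+O_2$. By (6) and (7), the path $a,h,j,b$ has coefficient
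$$-1_{h\to b}\,(1-1_{h\to a})\,1_{j\to h}.$$
In $G$ this is $-1$ for all paths with classes $\{2,3,5\}$, and $0$ for all paths with classes $\{2,4,5\}$. These are the two extreme values, and the weights are positive. So $H$ has the same coefficient as $G$ on every such path.

Since the sets $T_j$ cover all indices, every helper satisfies $h\to b$ and $h\not\to a$ in $H$. It follows that $j\to h_l$ in $H$ exactly when $l\in T_j$.

*Degree four.* The classes $\{2,4,0,5\}$ and $\{2,4,1,5\}$ give the paths $a,h,i,j,b$ with $h=h_l$ and $l\notin T_i$. Here $Y_{hj}=0$ and $i\not\to h$, so (3) gives
$$B_{hj}=-1_{j\to h}1_{i\to j}\,Y_{hi}Y_{ij}+O_3.$$
By (6) and (7), the path has coefficient $1_{l\in T_j}1_{i\to j}$. After summing over helpers, a core edge $i\to j$ contributes $w_{ij}z(i,j)$, where
$$z(i,j)=\sum_{l\in T_j\setminus T_i}2^l.$$
A bidirected core edge contributes zero. The choice of the sets gives $z(i,j)>z(j,i)>0$ for $i<j$.

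On class 1, the total for $G$ is zero, so all these pairs are bidirected in $H$. On class 0, $G$ attains the unique largest contribution at every pair, so $H$ has the same orientations. ∎

### A.3 Lower Bounds

Write $O^*(t)$ for a quantity bounded by $d^{C_0}t$, where $C_0$ is absolute and does not depend on the choice of $\varepsilon$ below.

**Proof of Theorem 1.** Let $\varepsilon=d^{-C_1}$ for a sufficiently large absolute $C_1$. By Lemma 1,
$$\Sigma_0=I-\varepsilon W+F_G(-\varepsilon W)$$
is a correlation matrix in $\mathcal S_G$. Our open set consists of the parameters whose correlation matrix $\Sigma$ satisfies $\|\Sigma-\Sigma_0\|<\varepsilon^5/2$. Take $n\ge\varepsilon^{-11}$ and assume (2). Then
$$\|R-\Sigma_0\|\le\varepsilon^5,\qquad X=-\varepsilon W+O^*(\varepsilon^2),\qquad \eta/n\le\tau\le\varepsilon^{10}.$$

Call a pair *missing* from $H$ if it is adjacent in $G$ and a gap of $H$. Let $\Phi(H)$ be the sum of $W_e^2$ over the missing pairs. This is an integer, and Lemma 2(a) gives
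$$L(H)=\tfrac12\varepsilon^2\Phi(H)+O^*(\varepsilon^3). \tag{8}$$

Suppose that $\Phi(H)=0$, that $H$ has a gap $ab$, and that $H$ lacks the true core. By Lemma 3, there is a least $m\le4$ for which the integer $\Delta_m(W)$ is nonzero. Then $|\Delta(-\varepsilon W)|\ge\varepsilon^m-O^*(\varepsilon^{m+1})$. Passing from $\Sigma_0$ to $R$ changes the residual by $O(\varepsilon^5)$. So $|(r_H)_{ab}|\ge\varepsilon^4/2$, and
$$D(H)\ge\varepsilon^8/10. \tag{9}$$

*Proof of (a).* Complete graphs have $D=0$ by Lemma 2(a). Since $\Sigma\in\mathcal S_G$, Lemma 1(b) and (2) bound every entry of $r_G$ by $\sqrt\tau/2$. Thus $D(G)<k^2\tau$, and $G$ beats the complete graphs. Any graph that beats them has a gap and satisfies $L<N\tau$. By (8) and (9), it has the true core.

*Proof of (b).* We divide the run into two stages, and then examine the edge types chosen in the first.

*First stage.* By (8), as long as a pair is missing, the search moves to a neighbor that minimizes $\Phi$. A bidirected edge can always be added. So while at least $\rho$ pairs are missing, each step adds $\rho$ missing pairs of largest weight and does nothing else. Let $H_1$ be the graph at the end of these steps. It contains $H_0$. After at most one more step $\Phi=0$, and by (8) it stays zero.

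*Second stage.* Suppose the current graph $H$ has $\Phi=0$, is not complete, and lacks the true core. It has at most $k^2$ gaps. By Lemma 2(c) and (9), some addition lowers $L$ by more than $\eta/n$. The chosen neighbor $H'$ is at least as good as that addition, so
$$D(H')\le\Big(1-\frac1{2k^2}\Big)D(H)+N\tau\le\Big(1-\frac1{3k^2}\Big)D(H).$$
Since $D\le1$, (9) allows only $O(k^2\log d)$ consecutive steps of this kind. At a complete graph, the search either stops or, by (a), moves to a graph with the true core.

Hence, within $O(k^2\log d)$ steps of $H_1$, the search either stops at a complete graph or reaches the true core. The first outcome is the conclusion of (b). Assume the second. Then the set $E$ of core pairs on which $H_1$ and $G$ differ has size $O(\rho k^2\log d)$. We show that $K(H_0)$ must be close to $K$.

*Types of added edges.* Suppose a first-stage step adds a core edge $i\to j$ and produces $H'$. Replacing this edge by $i\leftrightarrow j$ gives another admissible neighbor $H''$. The quadratic terms of $F_{H'}$ and $F_{H''}$ differ only at gaps $vj$ for which there is an edge $vi$ with an arrowhead at $i$. At such a gap, $F_{H'}$ has the extra term $X_{vi}X_{ij}$. By Lemma 2(b),
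$$L(H')-L(H'')=\varepsilon^3\sum_vW_{vj}W_{vi}W_{ij}+O^*(\varepsilon^4),$$
summed over these $v$. Every summand is a positive integer. Since $H'$ was chosen, no such $v$ exists.

For each core node $j$, let $J_j$ be the set of $i<j$ such that $ij\in K\setminus E$ is missing from $H_0$. All these pairs are added as $i\to j$ in the first stage. For $v<i$ in $J_j$, the table gives
$$W_{vj}<W_{ij}<W_{vi}.$$
Suppose that $v$ and $i$ are at least $\rho$ places apart in the increasing list of $J_j$. After the step that adds $ij$, the pair $vj$ is still a gap, while $vi$ is present. By the previous paragraph, the edge on $vi$ is $i\to v$. So $vi\in E$.

If $|J_j|\ge\rho$, there are at least $(|J_j|-\rho)^2/2$ such pairs $vi$. Thus $|J_j|\le\rho+\sqrt{2|E|}$ for every $j$. Since $H_1$ contains $H_0$,
$$|K(H_0)\triangle K|\le|E|+\sum_j|J_j|\le|E|+d\big(\rho+\sqrt{2|E|}\big).$$
As $|E|\le d\sqrt{|E|}$, the right side is $O\big(d(\rho+k\sqrt{\rho\log d})\big)$. For large $C$, this contradicts the hypothesis of (b). ∎

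**Proof of Corollary 1.** The threshold in Theorem 1(b) is some $u=o(d^2)$. All but $o(d^2)$ pairs are core pairs, and there are $2^{o(d^2)}$ sets of at most $u$ pairs.

(a) An escaping start has a forward-directed edge on all but at most $u$ core pairs. There are $2^{o(d^2)}$ such BAPs, so (1) gives the probability bound.

For each topological order, Hoeffding's inequality shows that at most $3^N\exp(-2d^{7/2}/N)$ BAPs have fewer than $N/3-d^{7/4}$ bidirected edges. By (1), almost every start therefore has at least $(1/3-o(1))N$ bidirected core edges. The output retains all but $o(d^2)$ of them, whereas a higher-scoring graph has none.

(b) A fixed start satisfies $|K(H_0)\triangle K|\le u$ for only $2^{o(d^2)}$ of the $2^{\binom c2}$ sets $K$. Average over the starting distribution, and choose a $K$ for which this event is least likely. ∎

### A.4 Upper Bounds

**Proof of Theorem 2.** Let $\mathcal V_H$ be the Zariski closure of $\mathcal S_H$. The parametrization is polynomial, so $\mathcal V_H$ is irreducible. Its dimension is $d+|H|$, by Lemma 1 and a parameter count.

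We claim that $\mathcal V_G\subset\mathcal V_H$ forces every gap $ij$ of $H$ to be a gap of $G$. The linear systems in the proof of Lemma 1 express $B$ as a rational function of the covariance matrix $\Sigma'$, regular at $I$. So $[(I-B)\Sigma'(I-B)^T]_{ij}=f/g$ for polynomials with $g(I)\ne0$. The polynomial $f$ vanishes on the image of an open set of $H$-parameters, and hence on $\mathcal V_H$. Now add a small $t\neq0$ to the two $ij$ entries of $I$. At this matrix $B=0$ and $f/g=t$. If $ij$ were adjacent in $G$, the matrix would lie in $\mathcal S_G$. This proves the claim.

Discard the null set of parameters whose covariance matrix lies in some $\mathcal V_H$ with $\mathcal V_G\not\subset\mathcal V_H$. For all such $H$, the divergence $D(H)$ then stays bounded away from zero, with probability tending to one. If $H$ contains $G$, then $D(H)=O_P(1/n)$, because the true distribution lies in its model.

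Consider a graph that strictly contains $G$. Deleting a superfluous edge gains $\tau-O_P(1/n)$. Changing or adding an edge gains at most $O_P(1/n)$. Deleting an edge of $G$ loses a constant, by the claim. So the search deletes superfluous edges until it reaches $G$.

Any later graph $H$ has $L(H)<L(G)$. This forces $\mathcal V_G\subset\mathcal V_H$ and $|H|\le|G|$, so $\mathcal V_H=\mathcal V_G$ by irreducibility.

Finally, fix a topological order of $G$. It is compatible with $3^{N-m}$ BAPs containing $G$, which with (1) gives the bound for uniform starts. A random complete BAP uses this order and the right $m$ edge types with probability $2^{-m}/d!$. ∎

### A.5 Sparse Graphs

**Proof of Theorem 3.** Put $W_{i,i+1}=1$, and put $W_{i,i+3}=2$ for odd $i$ and $4$ for even $i$. Extend $W$ symmetrically, with zeros elsewhere. Two nodes $i,j$ with a common neighbor in $G^*$ differ by 2, 4 or 6, and so form a gap. In each case the products $W_{iv}W_{vj}$ over their common neighbors are distinct powers of two.

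Let $\varepsilon=n^{-1/5}$ and $\Sigma=I+\varepsilon W+F_{G^*}(\varepsilon W)$. Assume (2), and write $Z=R-\Sigma=O^*(\varepsilon^{2.4})$. Equation (8) holds for this $W$ as well. So the search first adds the missing adjacencies of $G^*$, and never removes one afterwards.

Let $H$ have all these adjacencies. For each gap $ij$ of $G^*$, define
$$\mu_{ij}(H)=\sum_vW_{iv}W_{vj}\big(1\{v\to i\text{ or }v\to j\text{ in }G^*\}-1\{v\to i\text{ or }v\to j\text{ in }H\}\big),$$
summed over the common neighbors in $G^*$. This integer depends only on the edges that $H$ places on the adjacencies of $G^*$. It vanishes only if every summand does. Let $U(H)=\sum\mu_e(H)^2$ over the gaps of $H$.

At each gap of $H$, Lemma 1 gives $(r_H)_e=\varepsilon^2\mu_e(H)+Z_e+O^*(\varepsilon^3)$. Hence
$$L(H)=\tfrac12\varepsilon^4U(H)+O^*(\varepsilon^{4.4}).$$
While $U>0$, some addition lowers $U$, so the chosen step lowers it too. Such a step either adds an edge or changes the edge on an adjacency of $G^*$. The search thus reaches a graph $H_1$ with $U=0$ that retains every edge of $H_0$ outside the adjacencies of $G^*$.

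From then on $U$ stays zero. For graphs with $U=0$,
$$L(H)=\tfrac12\sum_{e\text{ gap of }H}Z_e^2+\tau|H|+O^*(\varepsilon^{5.4}),$$
where $Z_e^2/2\le\tau/32$. A change of type or direction gains less than $\eta\varepsilon^5=\eta/n$, and an addition loses. A deletion that preserves $U=0$ gains at least $\tau/2$. So only deletions follow $H_1$. The same formula shows that an output with superfluous edges scores lower than $G^*$.

A start containing $G^*$ has all $\mu_e=0$ and therefore ends at $G^*$. As in Theorem 2, these starts form a fraction at least $3^{-2d}/d!$.

Conversely, suppose the output has the adjacencies of $G^*$. Then all $\mu_e(H_1)$ vanish. For $4\le i<d$, the triple $(i-3,i,i-1)$ forces an arrowhead at $i$ on the edge joining $i-1$ and $i$. The triple $(i-1,i,i+1)$ then forces $i\to i+1$. So $H_1$ contains the path $4\to5\to\dots\to d$.

By acyclicity, $H_0$ has no backward edge among these nodes, except possibly on adjacencies of $G^*$. At most $5d$ pairs are adjacent in $G^*$ or meet $\{1,2,3\}$, and every other pair has at most three options. So there are at most $4^{5d}3^N$ such starts, and (1) bounds their fraction by $C^d/d!$. ∎
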